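# Differential privacy of wavelet density estimators in the two-class mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Replacing each record of a sample by a uniform point with probability $\theta$ produces the two-class mixture model. This paper asks whether the wavelet estimators for that model, published with no further noise, are differentially private. We treat periodized compactly supported wavelets whose scaling function is continuous and lies in $W^{1,1}$. Let $\lambda$ be the expected number of uniform points in a dyadic cube of the finest level. For large $\lambda$, the privacy profile of the linear estimator matches that of a Gaussian mechanism in the moderate deviation range, with the exact constant and a multiplicative error bound. For fixed $\theta$ and $\delta=n^{-a}$, $a\ge1$, both the linear and the thresholding estimator cease to be private when $\lambda$ falls below order $\ln n$. They have asymptotically the same $\varepsilon$ when $\lambda/\ln n\to\infty$. With $\theta$ tuned, the linear estimator attains the best $L^p$ rate allowed by its privacy guarantee over bounded $B^s_{\tilde p,q}$ balls with $\tilde p\ge p$.

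**Keywords:** wavelet estimator; mixture model; differential privacy; local limit theorem

**Mathematics Subject Classification:** 62G07, 62G20, 68P27

## 1. Introduction and main results

Consider independent random vectors $X_1,\dots,X_n$ in $[0,1]^d$ drawn from the density

$$g(x)=\theta+(1-\theta)f(x),\qquad 0<\theta<1. \tag{1.1}$$

Kou and Chen [1] estimated $f$ by a linear wavelet estimator and by an adaptive thresholding estimator of the type studied in [2]. Both use the value of $\theta$, which in multiple testing has to be estimated [3]. However, $\theta$ is known exactly when the mixing is deliberate. Suppose that person $i$ holds a confidential record $y_i$ and that, independently for each $i$,

$$X_i=\begin{cases}y_i&\text{with probability }1-\theta,\\ U_i\sim\text{Uniform}[0,1]^d&\text{with probability }\theta.\end{cases} \tag{1.2}$$

This is a continuous form of randomized response [4,5]. If the records are a sample from $f$, the $X_i$ follow (1.1). We ask: *does the uniform class protect the individual records when the estimators of [1] are published exactly?*

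For a randomized statistic with law $\mathbf P_{\mathbf y}$ on the data set $\mathbf y=(y_1,\dots,y_n)$, the *privacy profile* is

$$\delta(\varepsilon):=\sup\{\mathbf P_{\mathbf y}(\mathcal E)-e^{\varepsilon}\mathbf P_{\mathbf y'}(\mathcal E)\}.$$

The supremum runs over all events $\mathcal E$ and all $\mathbf y,\mathbf y'$ that differ in one record. The statistic is $(\varepsilon,\delta)$-differentially private if $\delta(\varepsilon)\le\delta$ (see [6,7]). The sample (1.2) itself has $\delta(\varepsilon)=1-\theta$ for every $\varepsilon$, even after shuffling, because a retained record appears in it exactly. So the sample must stay secret, and any useful guarantee must come from the wavelet projection.

The closest earlier work concerns histograms, which are the Haar case. Balle et al. [8, Theorem 3.1] proved that the histogram of finite-alphabet randomized responses is private, and called the uniform responses a privacy blanket. Gaussian limits for shuffled finite-alphabet reports were studied by Shvets [9]. Takagi and Liew [10] found sharp asymptotics of the blanket bound for a fixed randomizer with square integrable likelihood ratios. These results do not reach smooth wavelets: the estimator is not a function of a histogram, and (1.2) has no likelihood ratio with respect to the uniform law.

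For exact scalar sums, Bhaskar et al. [11] and Grining and Klonowski [12] used normal approximation, which leaves a $\delta$ of order at least $n^{-1/2}$. Wasserman and Zhou [13] sampled from a histogram mixed with the uniform density, obtaining a suboptimal rate. Optimal or nearly optimal private density estimators based on added noise were studied in [13–16]. To our knowledge, the privacy of a smooth wavelet estimator under (1.2) has not been considered.

We identify $[0,1)^d$ with the torus. Let $\Phi$ and $\Psi_u$ $(1\le u<2^d)$ be a real, compactly supported orthonormal scaling function and its wavelets, with $\sum_k\Phi(\cdot-k)=1$. Their periodized dilates and translates are $\Phi_{j,k}$ and $\Psi_{j,k,u}$, $k\in\Lambda_j=\{0,\dots,2^j-1\}^d$. Throughout the paper we assume:

**(A)** $\Phi$ is continuous and belongs to $W^{1,1}(\mathbb R^d)$.

Every $m$-regular $\Phi$ with $m\ge1$ satisfies (A). We always take $j_*\ge j_0$, where $j_0$ is a sufficiently large integer depending only on the wavelets. Unless further parameters are fixed in a statement, the positive constants $c,C$ and those in $O(\cdot)$, $\lesssim$ and $\sim$ depend only on the wavelets. Here $u\sim v$ means $u\lesssim v\lesssim u$.

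The linear estimator of [1] is

$$\hat f_n:=\sum_{k\in\Lambda_{j_*}}\hat\alpha_{j_*,k}\Phi_{j_*,k},\qquad \hat\alpha_{j_*,k}:=\frac1{n(1-\theta)}\sum_{i=1}^n\big(\Phi_{j_*,k}(X_i)-\theta2^{-j_*d/2}\big). \tag{1.3}$$

Its finest level is $J:=j_*$. Put

$$\lambda:=n\theta2^{-Jd},\qquad \Delta^2:=\max_{x,y\in\mathbb R^d}\sum_{k\in\mathbb Z^d}\big(\Phi(x-k)-\Phi(y-k)\big)^2,\qquad \mu:=\frac{(1-\theta)\Delta}{\sqrt\lambda}. \tag{1.4}$$

Let $\mathcal G$ be standard normal and $\ell(t):=\mathrm E(\mathcal G-t)_+$.

**Theorem 1.1.** *There are $c,C>0$ such that, for all $n$, $\theta\in(0,1)$ and $j_*\ge j_0$ with $\lambda\ge C$, the privacy profile of $\hat f_n$ under (1.2) satisfies*

$$\left|\ln\frac{\delta(t\mu)}{\mu\,\ell(t)}\right|\le C\,\frac{(t^2+\ln\lambda)^{3/2}}{\sqrt\lambda},\qquad 0\le t\le c\sqrt\lambda .$$

**Remark 1.1.** A Gaussian mechanism whose sensitivity is $\mu\le1$ times its noise level has profile $\mu\ell(t)e^{O(\mu(1+t))}$ at $\varepsilon=t\mu$, by the formula in [17]. So the ratio of the two profiles tends to one when $\lambda\to\infty$ and $t=o(\lambda^{1/6})$. The error bound does not grow with the number of published coefficients, and it is uniform as $\theta\to0$ or $\theta\to1$.

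The adaptive estimator of [1] is

$$\tilde f_n:=\hat f_n+\sum_{j=j_*}^{j_1}\sum_{u,k}\hat\beta_{j,k,u}I_{\{|\hat\beta_{j,k,u}|\ge\frac32\kappa\sqrt{\ln n/n}\}}\Psi_{j,k,u},\qquad \hat\beta_{j,k,u}:=\frac{\sum_i\Psi_{j,k,u}(X_i)}{n(1-\theta)}. \tag{1.5}$$

For this estimator, define $\lambda$ and $\mu$ by (1.4) with $J:=j_1+1$.

**Theorem 1.2.** *Fix $\theta\in(0,1)$, $\kappa>0$ and $a\ge1$, and let $j_1\ge j_*\ge j_0$ depend on $n$. For either $\hat f_n$ or $\tilde f_n$, put $\varepsilon_n:=\inf\{\varepsilon\ge0:\delta(\varepsilon)\le n^{-a}\}$. There are $c_0,C_0>0$, depending only on the wavelets, such that for large $n$:*

*(1) if $\lambda\ge C_0a\ln n$, then $\varepsilon_n\le2\mu\sqrt{a\ln n}$;*

*(2) if $\lambda/\ln n\to\infty$, then $\varepsilon_n=(1+o(1))\,\mu\sqrt{2\ln(\mu n^a)}$;*

*(3) if $\lambda\le c_0a\ln n$, then $\varepsilon_n=\infty$.*

**Remark 1.2.** The cut-off $2^{j_1d}\sim n/\ln n$ was chosen in [1] to control the risk. By (1) and (3), it is also the order at which privacy is lost. Given $\varepsilon>0$, a small enough constant in this cut-off makes $\tilde f_n$ $(\varepsilon,n^{-a})$-private, and the risk bounds of [1, Theorem 1.2] apply unchanged. By (2), thresholding gives no first-order gain in privacy when $\lambda/\ln n\to\infty$.

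Finally, let the records be independent with density $f$. Let $\mathcal F$ be the set of densities on the torus with $\|f-1\|_{B^s_{\tilde p,q}}\le r_0$ and $\|f-1\|_\infty\le r_0$.

**Theorem 1.3.** *Let $\Phi$ be $m$-regular. Fix $0<s<m$, $1\le p\le\tilde p<\infty$, $q\ge1$ and $r_0>0$. For $1/n\le\mu_0\le1$, choose*

$$2^{j_*}\sim\min\{n^{\frac1{2s+d}},(n\mu_0)^{\frac1{s+d}}\},\qquad 1-\theta=\min\Big\{\frac12,\frac{\mu_0\sqrt{n2^{-j_*d}}}{2\Delta}\Big\}.$$

*Then, for large $n$, $\hat f_n$ satisfies $\delta(t\mu_0)\le\mu_0\ell(t)$ for $0\le t\le cn^{s/(2s+d)}$, and*

$$\sup_{f\in\mathcal F}\mathrm E\|\hat f_n-f\|_p^p\lesssim n^{-\frac{sp}{2s+d}}+(n\mu_0)^{-\frac{sp}{s+d}}. \tag{1.6}$$

*Every randomized estimator based on the records with $\delta(0)\le\mu_0$ has maximal risk at least a constant times the right-hand side.*

**Remark 1.3.** Rates of this form are known for mechanisms that add noise, and our lower bound uses the standard argument [14,15]. The new point is that (1.3) attains them. For a single guarantee $(\varepsilon,n^{-a})$ with $a\ge1$ and $\sqrt{2a\ln n}/n\le\varepsilon\le1/2$, take $\mu_0=\varepsilon/\sqrt{2a\ln n}$. Any competitor has $\delta(0)\le2\varepsilon$, so $\hat f_n$ is then optimal up to a logarithmic factor in the second term of (1.6).

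## 2. Numerical examples

The values below come from closed formulas. No simulation was run.

**Example 1.** For the Haar function, which lies outside (A), $\Delta^2=2$. Then $\mu\ell(t)$ agrees, as $t\to\infty$, with the asymptotics of [10] for randomized response on $2^{Jd}$ letters. In general $2\bar\sigma^2\le\Delta^2\le4\bar\sigma^2$, where $\bar\sigma^2=\max_x\sum_k\Phi(x-k)^2$. For the Daubechies wavelet with six vanishing moments, Bull [18] computed $\bar\sigma^2\approx1.2517$, so $1.58\le\Delta\le2.24$.

**Example 2.** For fixed bounded $f$ and $J\to\infty$, the integrated variance of $\hat f_n$ is asymptotic to $2^{Jd}/(n(1-\theta)^2)$. The Gaussian mechanism with the same $\mu$ adds variance $\theta/(n(1-\theta)^2)$ to each empirical coefficient of the unmixed records. The ratio of the two integrated variances therefore tends to $1/(1-\theta+\theta^2)\le4/3$.

**Table 1.** Parameters for $n=2^{20}$ and $2^{Jd}=64$, and the limiting variance ratio.

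| $\theta$ | 0.05 | 0.25 | 0.5 | 0.75 | 0.95 |
|---|---|---|---|---|---|
| $\lambda$ | 819.2 | 4096 | 8192 | 12288 | 15564.8 |
| $\mu/\Delta$ | 0.0332 | 0.0117 | 0.0055 | 0.0023 | 0.0004 |
| ratio | 1.050 | 1.231 | 1.333 | 1.231 | 1.050 |

**Example 3.** Let $F$ be the Cantor function, so that $F(U_i)$ is almost surely rational. Put all records at $0$, and then move one of them to a point where $F$ is irrational. This shows that $\sum_iF(X_i)$ has $\delta(\varepsilon)=1-\theta$ for all $\varepsilon$, although it is asymptotically normal. Thus continuity and a central limit theorem do not suffice to prove Theorem 1.1.

## 3. Relevant results and proofs

Let $V$ be the span of the restrictions of the $\Phi(\cdot-k)$ to $[0,1]^d$. It has an orthonormal basis $1,w_1,\dots,w_D$, with $D\ge1$ by (A). Put $w=(w_1,\dots,w_D)$, and let $\rho$ be the law of $w(U_1)$. It has compact support, mean zero and identity covariance.

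The first two lemmas use classical devices: splitting off a smooth component, which goes back to Prokhorov [19], and saddlepoint tilting [20].

**Lemma 3.1.** *There is a nonzero function $h\in C_c^\infty(\mathbb R^D)$, $h\ge0$, with $\rho^{*2D}\ge h(z)\,dz$.*

*Proof.* For $\xi\ne0$, the function $\xi\cdot w$ is not constant, so its weak gradient is nonzero on a set of positive measure. Hence, given a proper subspace of $\mathbb R^D$, the range of the differential of $w$ leaves that subspace on a set of positive measure. Choosing $x_1,\dots,x_D$ successively, Fubini's theorem shows that the differential of $(x_1,\dots,x_D)\mapsto\sum_iw(x_i)$ has rank $D$ on a set of positive measure.

A $W^{1,1}$ map agrees with a $C^1$ map, together with its differential, outside a set of arbitrarily small measure [21, Section 6.6]. A $C^1$ submersion maps absolutely continuous measures to absolutely continuous measures. So $\rho^{*D}\ge u(z)\,dz$ for some bounded nonzero $u\ge0$. The function $u*u$ is continuous and nonzero, and it dominates a suitable $h$. ∎

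**Lemma 3.2.** *There are smooth functions $p_N\ge0$ such that $\rho^{*N}-p_N(z)\,dz$ is a nonnegative measure of mass $O(e^{-cN})$, with the following property. Fix $b_0$. For large $N$ and $|z|\le cN$, one has $p_N(z)>0$. Moreover, uniformly over $\nu\in\mathbb Z$ and $b\in\mathbb R^D$ with $|\nu|,|b|\le b_0$,*

$$\frac{p_{N-\nu}(z-b)}{p_N(z)}=1+\frac{b\cdot z}N+O\Big(\frac1N+\frac{|z|^2}{N^2}\Big).$$

*Proof.* Put $r=2D$ and write $\rho^{*r}=h+\sigma$, where $\sigma\ge0$ has mass less than one. For $N=kr+l$ with $0\le l<r$, define

$$p_N:=\big((h+\sigma)^{*k}-\sigma^{*k}\big)*\rho^{*l}.$$

Every term of the expansion has a factor $h$, so $p_N$ is a smooth nonnegative function. The omitted mass is $\sigma(\mathbb R^D)^k$.

Let $\Gamma(\tau)=\ln\int e^{\tau\cdot x}\rho(dx)$. For $|z|\le cN$, the equation $\nabla\Gamma(\tau)=z/N$ has a solution with

$$\tau=z/N+O(|z|^2/N^2),\qquad\Gamma(\tau)=O(|z|^2/N^2). \tag{3.1}$$

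Let $\rho_\tau=e^{\tau\cdot x-\Gamma(\tau)}\rho$, with covariance $\Sigma$. Let $\chi$ be its characteristic function after centering at its mean $z/N$. Multiply $h$ and $\sigma$ by $e^{\tau\cdot x-r\Gamma(\tau)}$ to obtain $h_\tau$ and $\sigma_\tau$, so that $\rho_\tau^{*r}=h_\tau+\sigma_\tau$.

Fix a small $\xi_0>0$. Uniformly for small $\tau$, we have $\sigma_\tau(\mathbb R^D)\le1-c$ and $|\hat h_\tau(\xi)|\lesssim(1+|\xi|)^{-D-1}$. Since $|\hat h_\tau(\xi)|<\hat h_\tau(0)$ for $\xi\neq0$, compactness gives $|\chi(\xi)|^r\le1-c$ for $|\xi|\ge\xi_0$. On that region,

$$|\hat\rho_\tau^{\,rk}-\hat\sigma_\tau^{\,k}|\le k(1-c)^{k-1}|\hat h_\tau|.$$

On $|\xi|\le\xi_0$, the term $\hat\sigma_\tau^{\,k}$ is exponentially small. With $b'=b-\nu z/N$, Fourier inversion therefore gives

$$(2\pi)^De^{\tau\cdot(z-b)-(N-\nu)\Gamma(\tau)}p_{N-\nu}(z-b)=\int_{|\xi|\le\xi_0}\chi^{N-\nu}e^{i\xi\cdot b'}d\xi+O(e^{-cN}).$$

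On this ball,

$$\chi^N=e^{-N\xi^T\Sigma\xi/2}+O(N|\xi|^3e^{-N|\xi|^2/4}),\qquad \chi^{-\nu}e^{i\xi\cdot b'}=1+i\xi\cdot b'+O(|\xi|^2).$$

The Gaussian term times $\xi\cdot b'$ is odd and integrates to zero. So the integral equals $\int_{|\xi|\le\xi_0}\chi^Nd\xi+O(N^{-D/2-1})$, where the first term is positive and of order $N^{-D/2}$. Dividing by the case $\nu=0$, $b=0$ shows that the required ratio is $e^{\tau\cdot b-\nu\Gamma(\tau)}(1+O(1/N))$. Now apply (3.1). ∎

Call the half-open dyadic cubes of level $J$ *cells*. We use the inner product $[F_1,F_2]:=2^{Jd}\int F_1F_2$, for which each cell has mass one. Let $\mathcal B$ be the space of functions whose restriction to each cell is a rescaled element of $V$, and let $w_Q$ be the copy of $w$ on the cell $Q$. An element $F\in\mathcal B$ has orthonormal coordinates

$$([F,I_Q],[F,w_Q])\in\mathbb R\times\mathbb R^D.$$

We call the first coordinate its *count* on $Q$.

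Let $e_x\in\mathcal B$ have coordinates $(1,w_Q(x))$ on the cell containing $x$, and zero elsewhere. Then $[e_x,F]=F(x)$ for $F\in\mathcal B$. The space $\mathcal B$ contains every $\Phi_{J,k}$. If $\Pi$ is the orthogonal projection onto their span, then

$$\Pi e_y=K_y:=2^{-Jd}\sum_k\Phi_{J,k}(y)\Phi_{J,k}.$$

The function $K_y$ is uniformly bounded, and $[K_y,1]=1$. It vanishes outside a cube $B_y$ that consists of a fixed number of cells and is centered at the cell of $y$. Since $J\ge j_0$, periodization causes no overlap, and

$$\max_{y,y'}[K_y-K_{y'},K_y-K_{y'}]=\Delta^2.$$

The estimator cannot distinguish $e_y$ from the shorter vector $K_y$, and the exact constant depends on using the latter. But the counts of $K_y$ need not be integers, so they cannot hide among the counts of a sample. The next lemma removes this obstacle. The randomization in it is used only in the proof.

**Lemma 3.3.** *For each $y$ there is a uniformly bounded random element $A_y\in\mathcal B$, vanishing outside $B_y$, whose counts are integers with sum one, and such that*

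$$\Pi A_y=K_y\quad\text{surely},\qquad \mathrm EA_y=K_y.$$

*Proof.* Let $\mathcal N$ be the space of $F\in\mathcal B$ that vanish outside $B_y$ and satisfy $\Pi F=0$. Consider the map sending $F\in\mathcal N$ to its counts on the cells of $B_y$.

If $(c_Q)$ is orthogonal to its range, the step function $\sum c_QI_Q$ is orthogonal to $\mathcal N$. By finite-dimensional duality, it then agrees on $B_y$ with a linear combination of the $\Phi_{J,k}$. That combination is continuous, so all $c_Q$ are equal. Hence the range contains every vector with sum zero. Let $T$ be a linear right inverse on those vectors. After dilation and translation, $T$ can be taken independent of $J$ and $y$.

Let $\nu^0$ be the vector of counts of $K_y$, which has sum one. Round all but one of its entries at random to an adjacent integer, without bias, and choose the last entry to keep the sum equal to one. This gives a bounded integer vector $\nu$ with mean $\nu^0$. Take $A_y=K_y+T(\nu-\nu^0)$. ∎

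**Bernstein's inequality** [22]: *If $W$ is a sum of independent centered variables bounded by $b$, and $\operatorname{Var}W\le v$, then $\mathbf P(|W|\ge x)\le2\exp\{-x^2/(2v+bx)\}$ for $x>0$.*

Consider two data sets whose first records are $y$ and $y'$ and whose other records agree. As in the blanket argument of [8], we reveal the set $\mathcal I\subset\{2,\dots,n\}$ of the other replaced indices. Put $Z^-=\sum_{i\in\mathcal I}e_{U_i}$, and take $A_y$ independent of everything else. On pairs $(\mathcal I,Z)$, define

$$\mathbf Q:=\operatorname{law}(\mathcal I,Z^-+e_{U_1}),\qquad \mathbf Q_y:=\operatorname{law}(\mathcal I,Z^-+A_y),\qquad \mathbf P_y:=\theta\mathbf Q+(1-\theta)\mathbf Q_y.$$

By Lemma 3.3, the function

$$S:=\Pi Z+\sum_{i\ge2,\ i\notin\mathcal I}K_{y_i} \tag{3.2}$$

has under $\mathbf P_y$ the law of $\sum_iK_{X_i}$ when the first record is $y$. The linear estimator of level $J$ is $(2^{Jd}S/n-\theta)/(1-\theta)$. The adaptive estimator is a function of it.

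Put $H=K_y-K_{y'}$ and $W=[H,Z]/(\Delta\sqrt\lambda)$. Under $\mathbf Q$,

$$W=\frac1{\Delta\sqrt\lambda}\sum_{i\in\mathcal I\cup\{1\}}H(U_i),\qquad \operatorname{Var}W=\Big(1+\frac{1-\theta}{n\theta}\Big)\frac{[H,H]}{\Delta^2}\le1+\frac1\lambda. \tag{3.3}$$

This is a sum of $n$ independent centered variables of size $O(\lambda^{-1/2})$.

**Lemma 3.4.** *Let $\lambda\ge C$, $\ln\lambda\le L\le c\lambda$ and $0\le t\le\sqrt L$. For all $y,y'$ and every event $\mathcal E$ determined by $(\mathcal I,Z)$,*

$$\Big|\mathbf P_y(\mathcal E)-e^{t\mu}\mathbf P_{y'}(\mathcal E)-\mu\,\mathrm E_{\mathbf Q}[(W-t)I_{\mathcal E}]\Big|\le C\mu\Big(\frac L{\sqrt\lambda}\mathbf Q(\mathcal E)+e^{-L}\Big).$$

*Proof.* Let $(N_Q,z_Q)$ be the coordinates of $Z$, and let $\mathcal C$ be the set of cells in $B_y\cup B_{y'}$, which has bounded size. Put $M=|\mathcal I|+1$, $\bar M=M2^{-Jd}$ and $\eta=C_1\sqrt{L/\lambda}$. Define

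$$G:=\big\{|\bar M-\lambda|\le\eta\lambda,\ \ |N_Q-\lambda|+|z_Q|\le\eta\lambda\text{ for all }Q\in\mathcal C\big\}.$$

Under each of $\mathbf Q,\mathbf Q_y,\mathbf Q_{y'}$, each of these deviations is $O(1)$ plus a sum of independent bounded centered variables with variance $O(\lambda)$. Choose $C_1$ large, and then $c$ so small that $\eta$ is small. By Bernstein's inequality, $G^c$ has probability $O(e^{-2L})$ under all three laws.

Given $\mathcal I$, the counts of the uniform points are multinomial, with $M$ trials under $\mathbf Q$ and $M-1$ trials under $\mathbf Q_y$. Given these counts, the cell sums of $w_Q$ are independent, and a cell with $N$ points gives the law $\rho^{*N}$. On the cells of $\mathcal C$, replace $\rho^{*N}$ by $p_N$. This defines measures $\mathbf Q^\circ\le\mathbf Q$ and $\mathbf Q_y^\circ\le\mathbf Q_y$. On $G$ the relevant counts exceed $\lambda/2$, so the mass lost there is exponentially small in $\lambda$. It is therefore $O(e^{-2L})$ if $c$ is small.

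Let $(\nu_Q,b_Q)$ be the coordinates of $A_y$. Since $\sum\nu_Q=1$, on $G$ we have

$$\frac{d\mathbf Q_y^\circ}{d\mathbf Q^\circ}=\mathrm E_{A_y}\prod_{Q\in\mathcal C}\frac{N_Q!}{(N_Q-\nu_Q)!\,\bar M^{\nu_Q}}\cdot\frac{p_{N_Q-\nu_Q}(z_Q-b_Q)}{p_{N_Q}(z_Q)}.$$

Note that $1/\lambda\le\eta^2$. The first fraction is $1+\nu_Q(N_Q-\bar M)/\lambda+O(\eta^2)$. By Lemma 3.2, the second is $1+b_Q\cdot z_Q/\lambda+O(\eta^2)$. The product is thus $1+([A_y,Z]-\bar M)/\lambda+O(\eta^2)$. Using $\mathrm EA_y=K_y$, we obtain

$$\frac{d\mathbf Q_y^\circ}{d\mathbf Q^\circ}=1+\frac{[K_y,Z]-\bar M}\lambda+O(\eta^2)=1+O(\eta)\quad\text{on }G. \tag{3.4}$$

Subtracting the same formula for $y'$ gives

$$\mathbf Q_y(\mathcal E)-\mathbf Q_{y'}(\mathcal E)=\frac\Delta{\sqrt\lambda}\int_{\mathcal E\cap G}W\,d\mathbf Q^\circ+O\big(\eta^2\mathbf Q(\mathcal E)+e^{-2L}\big).$$

By (3.3) and the Cauchy–Schwarz inequality, the integral is $\mathrm E_{\mathbf Q}[WI_{\mathcal E}]+O(e^{-L})$. Multiply by $1-\theta=\mu\sqrt\lambda/\Delta$ and use $\sqrt\lambda\le e^L$:

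$$\mathbf P_y(\mathcal E)-\mathbf P_{y'}(\mathcal E)=\mu\,\mathrm E_{\mathbf Q}[WI_{\mathcal E}]+\mu\,O\big(L\lambda^{-1/2}\mathbf Q(\mathcal E)+e^{-L}\big).$$

Finally, (3.4) gives $\mathbf P_{y'}(\mathcal E)=(1+O(\eta))\mathbf Q(\mathcal E)+O(e^{-2L})$. Also $e^{t\mu}-1=t\mu(1+O(\eta))$ and $t\eta\lesssim L/\sqrt\lambda$. So $(e^{t\mu}-1)\mathbf P_{y'}(\mathcal E)$ equals $t\mu\mathbf Q(\mathcal E)$ within the stated error. ∎

**Cramér–Feller theorem** [23]: *Let $W$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}W=1$. If $b(1+|x|)$ is below a small absolute constant, then*

$$\mathbf P(W>x)=\mathbf P(\mathcal G>x)\exp\{O(b(1+|x|)^3)\}.$$

For $x\le0$ this follows from the Berry–Esseen inequality.

**Proof of Theorem 1.1.**

*Proof.* Put $L=t^2+\ln\lambda$, $R=L^{3/2}/\sqrt\lambda$ and $\zeta=CL/\sqrt\lambda$, with $C$ from Lemma 3.4. By the choice of constants in the theorem, $L/\lambda$ is as small as we need. In particular $\zeta\le\sqrt L$.

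Every event concerning $\hat f_n$ is an event in $(\mathcal I,Z)$ through (3.2). Lemma 3.4 therefore gives

$$\delta(t\mu)\le\mu\sup_{y,y'}\mathrm E_{\mathbf Q}(W-t+\zeta)_++C\mu e^{-L}. \tag{3.5}$$

For the converse, choose $y,y'$ with $[H,H]=\Delta^2$, and put all other records outside $B_y\cup B_{y'}$. Then $[H,S]=[H,Z]$, so $\{W>t+\zeta\}$ is an event concerning $\hat f_n$. Hence

$$\delta(t\mu)\ge\mu\,\mathrm E_{\mathbf Q}(W-t-\zeta)_+-C\mu e^{-L}. \tag{3.6}$$

In (3.6), $\operatorname{Var}W\in[1,1+1/\lambda]$. We may assume the same in (3.5), because adding independent symmetric variables $\pm\lambda^{-1/2}$ to $W$ only increases the expectation, by Jensen's inequality.

The Cramér–Feller theorem now gives

$$\mathbf Q(W>x)=\mathbf P(\mathcal G>x)e^{O(R)},\qquad |x|\le2\sqrt L.$$

For $x\ge2\sqrt L$, both tails are at most $2e^{-x\sqrt L/2}$, by Bernstein's inequality in the case of $W$. Their integrals over that range are $O(e^{-L})$. Moreover $|(\ln\ell)'(u)|\lesssim1+|u|$, so $\ell(t\pm\zeta)=\ell(t)e^{O(R)}$. Integrating the tails gives

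$$\mathrm E_{\mathbf Q}(W-t\pm\zeta)_+=\ell(t)e^{O(R)}+O(e^{CR-L}).$$

Since $\ell(t)\gtrsim e^{-2t^2/3}$, we have $e^{-L}\lesssim\ell(t)\lambda^{-2/3}e^{-L/3}$. Also $R/L=\sqrt{L/\lambda}$ is small. All the additive errors are therefore relative errors of size $O(\lambda^{-2/3})$, which is both small and $O(R)$. Thus (3.5) and (3.6) yield $\delta(t\mu)=\mu\ell(t)e^{O(R)}$. ∎

**Proof of Theorem 1.2.**

*Proof.* The estimator $\tilde f_n$ is a function of the linear estimator of level $J$, so its profile is no larger.

For **(1)**, take $t=2\sqrt{a\ln n}$ in Theorem 1.1. Then $t^2+\ln\lambda\le5a\ln n$. If $C_0$ is large, the error term is at most $a\ln n$, and $\mu\le1$. Since $\ell(t)\le e^{-t^2/2}=n^{-2a}$, we get $\delta(t\mu)\le n^{-a}$.

For **(2)**, put $t_*=\sqrt{2\ln(\mu n^a)}$. As $n^{-1/2}\lesssim\mu\le1$, we have $t_*^2\sim\ln n$. For fixed $\gamma>0$, Theorem 1.1 shows that the linear estimator has

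$$\delta(\gamma t_*\mu)=\mu\,(\mu n^a)^{-\gamma^2+o(1)}.$$

This proves (2) for $\hat f_n$, and the upper bound for $\tilde f_n$. It remains to show that $\tilde f_n$ has $\delta(t\mu)>n^{-a}$ for $t=\gamma t_*$ and $0<\gamma<1$. We choose the other records so that the relevant coefficients pass the threshold.

Take $y,y'$ with $[H,H]=\Delta^2$. Let $\mathcal J$ be the set of wavelets $\Psi$ of levels $j_*,\dots,j_1$ with $\Psi(y)\ne\Psi(y')$. It has $O(1)$ elements on each level, and $O(\ln n)$ in all. The statistic $\sum_iH(X_i)/(\Delta\sqrt\lambda)$ is an affine function of the $\hat\alpha_{j_*,k}$ and of the $\hat\beta$ indexed by $\mathcal J$. Let $\tilde W$ be the same function of the thresholded coefficients. It can be computed from $\tilde f_n$.

Since $j_*\ge j_0$, there is a point $y_0$ where $H$ and all $\Psi\in\mathcal J$ vanish. With $C_2$ a large constant, put

$$\beta=C_2\sqrt{\ln n/n},\qquad \omega=\beta\Big\|\sum_{\Psi\in\mathcal J}\Psi\Big\|_\infty\lesssim\beta2^{Jd/2}\lesssim\sqrt{\ln n/\lambda}\to0.$$

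Draw $y_2,\dots,y_n$ independently from the law with density $\omega+\beta\sum_{\Psi\in\mathcal J}\Psi$ and an atom of mass $1-\omega$ at $y_0$. Both the inequality defining $\delta$ and Lemma 3.4 may be averaged over these records. We keep the symbol $\mathbf Q$ for the joint law.

Under $\mathbf Q$, each $\hat\beta$ indexed by $\mathcal J$ has mean $(1-1/n)\beta$. The variables $\Psi(X_i)$ have variance at most $2$ and size $O(2^{Jd/2})=o(1/\beta)$. By Bernstein's inequality, for large $C_2$ all these coefficients pass the threshold with probability $1-O(n^{-4a})$. In that case

$$\tilde W-W=W':=\frac1{\Delta\sqrt\lambda}\sum_{i\ge2,\ i\notin\mathcal I}H(y_i).$$

The variable $W'$ has variance at most $2\omega/\theta=o(1)$, and its independent summands have size $O(\lambda^{-1/2})=o(1/t)$. Fix $\alpha>0$ with $(1+4\alpha)\gamma<1$. Bernstein's inequality shows that, outside an event of probability $O(n^{-4a})$,

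$$|\tilde W-\mathrm EW'-W|\le\alpha t.$$

Let $\mathcal E=\{\tilde W-\mathrm EW'>(1+3\alpha)t\}$. Outside the exceptional event, $\mathcal E$ contains $\{W>(1+4\alpha)t\}$ and is contained in $\{W>(1+2\alpha)t\}$. Apply Lemma 3.4 with $L=3a\ln n$, so that $L/\sqrt\lambda=o(t)$. Bounding the contribution of the exceptional event by the Cauchy–Schwarz inequality gives

$$\delta(t\mu)/\mu\ge\alpha t\,\mathbf Q\big(W>(1+4\alpha)t\big)-O(tn^{-2a}).$$

By the Cramér–Feller theorem, this probability is $(\mu n^a)^{-(1+4\alpha)^2\gamma^2+o(1)}$. The right-hand side therefore exceeds $(\mu n^a)^{-1}$ for large $n$, as required.

For **(3)**, let $F=\Phi_{J,0}$ for the linear estimator and $F=\Psi_{j_1,0,1}$ for the adaptive one. Put $y_2=\dots=y_n=x_0$, where $|F(x_0)|=\|F\|_\infty\ge1$. Fix any first record $y'$. The law of $\sum_iF(X_i)$ then has at most countably many atoms. Since $F$ is continuous and nonconstant, we can choose $y$ so that the countable set $F(y)+F(x_0)\mathbb Z$ contains none of them.

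Let $\mathcal E$ be the event that $\sum_iF(X_i)$ lies in this set and, in the adaptive case, that the coefficient of $F$ passes the threshold. This event is determined by the estimator, and it has probability zero under $y'$. Under $y$, it occurs for large $n$ whenever:

- the first record is retained;
- no replacement point falls in the support of $F$;
- at least $(1-\theta)n/2$ other records are retained.

Indeed, in the adaptive case the coefficient then has modulus at least $1/3$. The support of $F$ has measure at most $C2^{-Jd}\le1/2$, so the first two conditions have probability at least $(1-\theta)e^{-2C\lambda}$. Given them, the other records are retained independently with probability at least $1-\theta$. The third condition thus has conditional probability at least $1/2$ for large $n$. Hence

$$\delta(\varepsilon)\ge\tfrac12(1-\theta)e^{-2C\lambda}\quad\text{for every }\varepsilon.$$

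With $c_0=1/(4C)$, this exceeds $n^{-a}$ for large $n$. ∎

**Proof of Theorem 1.3.**

*Proof.* Write $j=j_*$. Since $\theta\ge1/2$, we have $\lambda\gtrsim n^{2s/(2s+d)}$ and $\mu\le\mu_0/\sqrt2$. The function $\ell(t)e^{t^2/2}$ is decreasing, so $\ell(\sqrt2t)\le\ell(t)e^{-t^2/2}$. Theorem 1.1 gives

$$\delta(t\mu_0)\le\delta(\sqrt2t\mu)\le\frac{\mu_0}{\sqrt2}\,\ell(t)\exp\Big\{-\frac{t^2}2+C\frac{t^3+(\ln\lambda)^{3/2}}{\sqrt\lambda}\Big\}\le\mu_0\ell(t)$$

for $t\le c\sqrt\lambda$ and large $n$.

The coefficients in (1.3) are unbiased, $g\le1+r_0$, and $2^{jd}\le n$. As in [1, Lemma 3.2], Rosenthal's inequality gives

$$\mathrm E|\hat\alpha_{j,k}-\mathrm E\hat\alpha_{j,k}|^p\lesssim(1-\theta)^{-p}n^{-p/2},$$

with a constant independent of $\theta$. By compact support and the choice of $j$ and $\theta$,

$$\mathrm E\|\hat f_n-\mathrm E\hat f_n\|_p^p\lesssim\Big(\frac{2^{jd}}{n(1-\theta)^2}\Big)^{p/2}\lesssim\Big(\sqrt{\frac{2^{jd}}n}+\frac{2^{jd}}{n\mu_0}\Big)^p\lesssim2^{-jsp}.$$

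Since $\tilde p\ge p$, the wavelet characterization of Besov spaces [22] gives $\|\mathrm E\hat f_n-f\|_p\lesssim2^{-js}$. As $2^{-jsp}$ has the order of the right-hand side of (1.6), the upper bound follows.

For the lower bound, consider

$$f_v=1+c_12^{-j(s+d/2)}\sum_{k\in\Lambda_j}v_k\Psi_{j,k,1},\qquad v\in\{0,1\}^{\Lambda_j}.$$

For small $c_1$, these densities belong to $\mathcal F$ and are at least $1/2$. Let $v,v'$ differ in one entry. Then $f_v$ and $f_{v'}$ have total variation distance $O(c_12^{-j(s+d)})$ and $\chi^2$ divergence at most $2c_1^22^{-j(2s+d)}$.

Let $\bar f$ be an estimator with $\delta(0)\le\mu_0$. Change the laws of the records one at a time, using a maximal coupling at each step. This bounds the total variation distance between the two laws of $\bar f$ by $Cc_1n\mu_02^{-j(s+d)}$. Pinsker's inequality also bounds it by $c_1\sqrt{n2^{-j(2s+d)}}$. By the choice of $j$, one of these bounds is at most $1/2$ when $c_1$ is small.

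Hölder's inequality and bounded overlap of the supports give

$$\|\bar f-f_v\|_p^p\gtrsim2^{jd(p/2-1)}\sum_k\Big|\int(\bar f-f_v)\Psi_{j,k,1}\Big|^p.$$

Assouad's lemma [24] now yields $\max_v\mathrm E\|\bar f-f_v\|_p^p\gtrsim2^{jdp/2}2^{-jp(s+d/2)}=2^{-jsp}$. ∎

## 4. Conclusions

Under (A), the uniform class in (1.1) protects the individual records once the sample has been projected onto a wavelet space with enough uniform points per cell. For the linear estimator, this protection is asymptotically that of a Gaussian mechanism with parameter $(1-\theta)\Delta/\sqrt\lambda$. For fixed $\theta$ and $\delta=n^{-a}$, $a\ge1$, both estimators lose it at resolution of order $n/\ln n$.

These guarantees concern the published estimator and require the mixed sample to remain secret. We have not determined whether the thresholding estimator can be made rate optimal for $\tilde p<p$ when the privacy parameter tends to zero.
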